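# Rank Determination in Tensor Factor Models under Approximately Separable Noise with Arbitrary Serial and Cross-Sectional Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for determining the number of factors usually require the noise to be either white in time or weakly correlated across series. We show that matrix and tensor time series need neither requirement when the noise is approximately separable. By this we mean a Gaussian array with well-conditioned covariance, multiplied along every mode, including time, by an arbitrary unknown invertible matrix. The order and the ranks are bounded, and the factor path is otherwise arbitrary.

Let $N$ be the number of scalar observations and $n$ the longest side of the data array, and suppose $n\le N^{(1-\epsilon)/2}$ for a fixed $\epsilon>0$. With probability tending to one, our criterion overestimates no rank and counts every factor whose squared Mahalanobis strength exceeds a constant times $\sqrt N\log N$. Its running time is polynomial in $N$ and in the logarithms of the condition numbers and the signal size. Up to logarithms, this strength is the low-degree computational limit for independent noise. An exhaustive version needs squared strength of order $n$, which is minimax optimal when the noise may depart from exact separability. For vector time series, and whenever $n>N^{1/2}$, the ranks cannot be determined over this noise class at any strength.

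## 1 Introduction

A factor model splits a large panel of time series into a few common components and a remainder. The number of factors has a meaning only after one says what distinguishes the two parts. The literature gives two main answers.

In the approximate factor model of Chamberlain and Rothschild (1983), the noise is weakly correlated, so large eigenvalues of the covariance matrix belong to factors. The information criteria of Bai and Ng (2002) and the eigenvalue ratio of Ahn and Horenstein (2013) rest on this principle. Persistent noise can then create spurious factors (Onatski and Wang, 2021). In the model of Lam and Yao (2012), the noise is white, so serial correlation belongs to factors. See Li, Wang and Yao (2017), Qiao et al. (2025) and Zhao and Chen (2026) for later developments. This principle tolerates strong contemporaneous correlation, but needs autocorrelated factors and serially uncorrelated noise.

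Both answers have been carried over to matrix and tensor time series. Barigozzi et al. (2022) and Chen and Lam (2024) work with weakly correlated noise. Chen, Yang and Zhang (2022), Han et al. (2024) and Chang et al. (2026) use lagged moments. Gao and Tsay (2020) let the noise covariance have diverging eigenvalues, and keep the noise white.

Our starting point is Han, Chen and Zhang (2022), abbreviated HCZ. They prove consistency of information criteria and eigenvalue ratios for the Tucker ranks. Their theory assumes white noise with bounded covariance and a rank condition on the factor autocovariances, and the penalty in their information criterion involves the unknown factor strength. Two features of their paper suggest that more is possible. They observe that the other modes of a tensor act as additional samples for the mode under study. They also simulate noise with a Kronecker covariance whose largest eigenvalue grows with the dimension, beyond the bound in their theory.

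In this paper we show that the tensor structure supplies a third way to identify factors. Let each mode, including time, have a completely unrestricted noise covariance. For a vector time series this absorbs every factor. For a $p\times p$ matrix observed $p$ times, it introduces order $p^2$ parameters against $p^3$ observations. We prove that the ranks can then be determined, with essentially the signal strength that is needed under independent noise (Zhang and Xia, 2018). The noise may have a common unit root and pervasive row and column correlation at once. The factors may be serially independent, trending or deterministic. Separability is required only up to a constant factor. We know of no earlier rank determination result that leaves the covariances of all modes unrestricted.

The difficulty is that the noise must be whitened from a single array, in the presence of a signal of unbounded size. Whitening also flattens every mode-wise sample covariance matrix, and so erases the eigenvalues that the usual criteria examine. Our main technical result, Proposition 2, says that any transformation that flattens these matrices automatically has bounded norm on the noise, whatever low-rank tensor has been added.

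Several ingredients come from earlier work:

- The whitening iteration is the flip-flop algorithm (Dutilleul, 1999; Hoff, 2011). We count its steps by the potential argument used for tensor scaling (Bürgisser et al., 2018).
- Expansion was used to control scalings by Kwok, Lau and Ramachandran (2021), and by Franks et al. (2021) for centred, exactly separable data.
- Landa, Zhang and Kluger (2022) use diagonal scaling to reveal the rank of a matrix with independent entries.
- Our semidefinite relaxation is of the type in Hopkins, Shi and Steurer (2015), expressed through partial transposes (Peres, 1996; Aubrun, 2012).
- Deflation was used to remove condition numbers by Zhou and Chen (2025).

Section 2 gives a deterministic order determination criterion. Section 3 describes the model and the estimator. Section 4 states the upper and lower bounds, and Section 5 discusses their limits. All proofs are in the appendices.

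## 2 A general order determination criterion for tensors

Tensors have $m=K+1$ modes, numbered $0,\dots,K$, with sizes $n_0,\dots,n_K$. Put $N=\prod_j n_j$ and $n=\max_j n_j$. We write $Y_{(k)}$ for the mode-$k$ unfolding, $\|Y\|$ for the Euclidean norm, and
$$\|Y\|_{\rm inj}=\max_{\|u_j\|=1}\langle Y,u_0\otimes\cdots\otimes u_K\rangle .$$
For a tuple of square matrices $B=(B_0,\dots,B_K)$, let $B\cdot Y=Y\times_0B_0\cdots\times_KB_K$. Products and inverses of tuples are taken mode by mode. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$, $\sigma_i$ and $\operatorname{cond}$ denote the spectral norm, Frobenius norm, $i$-th largest singular value and condition number. Let $\mathcal L(r)$ be the set of tensors whose mode ranks are all at most $r$.

We use norms of the form
$$\|Y\|_{[k]}=\max_{\Omega\in\mathcal O_k}\|Y_{(k)}\Omega\|_F,$$
where $\mathcal O_k$ is one of two sets of matrices with $\|\Omega\|_2\le1$.

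**(I) Exhaustive version.** The set $\mathcal O_k$ consists of the columns $\bigotimes_{j\ne k}v_j$ with unit vectors $v_j$. Then $\|Y\|_{[k]}=\|Y\|_{\rm inj}$.

**(II) Semidefinite version.** Let $j_0$ be the first index with $n_0\cdots n_{j_0}>\sqrt N$. Divide the modes into three groups: those before $j_0$, the mode $j_0$, and those after it. The dimension of a group is the product of its sizes, and is at most $\max(\sqrt N,n)$. An empty group has dimension one.

Let $p_0$ be the dimension of the group containing $k$, and $p_1,p_2$ those of the other two. Define the partial transpose on $\mathbb R^{p_1}\otimes\mathbb R^{p_2}$ by $(A\otimes A')^{\rm pt}=A\otimes A'^\top$ and linearity. Set
$$\mathcal O_k=\{I\otimes\rho^{1/2}:\ \rho\succeq0,\ \rho^{\rm pt}\succeq0,\ \operatorname{tr}\rho\le1\},$$
where $I$ acts on the remaining modes in the group of $k$. Computing $\|Y\|_{[k]}^2$ is a semidefinite program in a matrix of order at most $N$.

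By Lemma 2, both versions satisfy
$$\|Y\|_{\rm inj}\le\|Y\|_{[k]},\qquad \|B\cdot Y\|_{[k]}\le\|Y\|_{[k]}\prod_j\|B_j\|_2. \tag{1}$$

Fix an upper bound $\bar r$ on the ranks. For each $k$, start from $P_k=0$ and repeat the following $\bar r$ times.

1. Put $Y'=Y\times_k(I-P_k)$, and stop if $Y'=0$.
2. Find $\Omega\in\mathcal O_k$ with $\|Y'_{(k)}\Omega\|_F\ge\frac12\|Y'\|_{[k]}$.
3. Add $uu^\top$ to $P_k$, where $u$ is a leading left singular vector of $Y'_{(k)}\Omega$.

Each $P_k$ is an orthogonal projection. Define $\mathcal D(Y)=P\cdot Y\in\mathcal L(\bar r)$. Following the form of the information criterion of HCZ, put
$$\mathrm{IC}_k(Y,G)=\operatorname*{argmin}_{0\le q\le\bar r}\Big\{\sum_{i>q}\sigma_i^2\big(\mathcal D(Y)_{(k)}\big)+qG\Big\},$$
taking the smallest minimizer. This is the number of squared singular values above $G$.

**Proposition 1.** *Let $Y=S+W$ with $S\in\mathcal L(\bar r)$, and let $\omega=\max_k\|W\|_{[k]}$. Then*
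$$\max_k\|S\times_k(I-P_k)\|\le C\omega,\qquad \|\mathcal D(Y)-S\|\le C\omega,$$
*where $C$ depends only on $m$ and $\bar r$.*

**Remark 1 (Approximate whitening is enough).** The proposition is deterministic and involves no condition number of $S$. By (1), bounded transformations of the modes increase $\omega$ by at most a bounded factor, even if they depend on the data. It therefore suffices to whiten the noise up to constant factors.

## 3 Order determination for tensor factor models

### 3.1 The model

We observe $d_1\times\cdots\times d_K$ tensors
$$\mathcal X_t=\mathcal F_t\times_1A_1\times_2\cdots\times_KA_K+\mathcal E_t,\qquad t=1,\dots,T,$$
with core $\mathcal F_t$ and loading matrices $A_k$. Treat time as mode $0$, so that $n_0=T$, $n_k=d_k$ and $N=Td$, where $d=\prod_kd_k$. Stacking the observations gives $X=M+E$.

Let $r_k=\operatorname{rank}M_{(k)}$. For $k\ge1$ these are the dimensions of a minimal core. The rank $r_0\le r_1\cdots r_K$ is the number of linearly independent factor series.

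We call the noise *approximately separable* if
$$E=\Gamma\cdot Z,\qquad \operatorname{vec}Z\sim\mathcal N(0,\Sigma),\qquad I\preceq\Sigma\preceq\kappa I, \tag{2}$$
with unknown $\Sigma$ and unknown invertible matrices $\Gamma_0,\dots,\Gamma_K$. We treat two settings together.

- **Setting A.** Every $\Gamma_j$ is unrestricted. Put $J=\{0,\dots,K\}$.
- **Setting B.** $\Gamma_0=I$ and the others are unrestricted. Put $J=\{1,\dots,K\}$.

Setting B permits only weak serial correlation, through $\Sigma$, but allows much longer series. Let $n_*=\max_{j\in J}n_j$. A tuple is *admissible* if its matrices are invertible and equal the identity outside $J$.

The Mahalanobis strengths of the factors are
$$\lambda_{k,i}=\sigma_i(S_{(k)}),\qquad S=\Gamma^{-1}\cdot M .$$
They do not change when the data are multiplied by an admissible tuple.

### 3.2 Rank selection criterion

For a tensor $R\neq0$, put $H_k(R)=n_kR_{(k)}R_{(k)}^\top/\|R\|^2$. We call $R$ *balanced* if the eigenvalues of $H_k(R)$ lie in $[1/2,2]$ for every $k\in J$.

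Start from $B_j=I$ and $L=0$. Throughout, $R=B\cdot(X-L)$ is the current residual.

**Step 1 (Balance).** While $R$ is not balanced, choose $k\in J$ for which $H=H_k(R)$ has an eigenvalue outside $[1/2,2]$, and update
$$B_k\leftarrow(\det H)^{1/(2n_k)}H^{-1/2}B_k.$$

**Step 2 (Refit).** Put $Y=B\cdot X$. If
$$\|Y-\mathcal D(Y)\|^2\le\Big(1-\frac1{100n_*}\Big)\|R\|^2,$$
update $L\leftarrow B^{-1}\cdot\mathcal D(Y)$ and return to Step 1. Otherwise go to Step 3.

**Step 3 (Select).** With $\hat\sigma^2=\|R\|^2/N$, output
$$\hat r_k=\mathrm{IC}_k(Y,\hat\sigma^2G),\qquad \widehat M=B^{-1}\cdot\mathcal D(Y).$$
The default penalty is $G=(\sqrt N+n)\log N$. With it, the only inputs are $\bar r$ and the choice of setting.

One projection step refines the estimate of the signal. Let $P_j$ be the projections that define $\mathcal D(Y)$. Let $Q_k$ project onto the leading $\min(\bar r,n_k)$ left singular vectors of $(Y\times_{j\ne k}P_j)_{(k)}$, and put $\widetilde M=B^{-1}\cdot(Q\cdot Y)$.

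### 3.3 Some discussions

**Remark 2 (Scope of the noise model).** In Setting A, model (2) contains every centred Gaussian noise with $\Psi\preceq\operatorname{Cov}(\operatorname{vec}E)\preceq\kappa\Psi$, where $\Psi$ is a Kronecker product of arbitrary positive definite matrices. A triangular $\Gamma_0$ gives common unit roots or long memory.

Our upper bound also lets $\Gamma$ be random and depend on $Z$. A random diagonal $\Gamma_0$ then gives common conditional heteroskedasticity, or elliptical noise with no moments.

**Remark 3 (Why the two steps alternate).** Balancing mistakes a strong factor for noise and shrinks its loading directions. This can hide a weak factor that shares one of those directions. Step 2 subtracts the strong factor, after which Step 1 undoes the shrinkage. The stopping rule ensures that no substantial shrinkage remains.

## 4 Assumptions and asymptotic properties

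### 4.1 Assumptions and notation

**Assumption 1.** The noise satisfies (2), with $\Gamma$ admissible.

**Assumption 2.** $M\in\mathcal L(\bar r)$.

**Assumption 3.** $n_*\,n\le N^{1-\epsilon}$ for some $\epsilon\in(0,1)$.

In Setting A, Assumption 3 reads $n\le N^{(1-\epsilon)/2}$. It forces $K\ge2$ in both settings. For $p\times p$ matrices with $T=p^a$, it holds for some $\epsilon$ when $0<a<2$ in Setting A, and for every $a>0$ in Setting B. For $K\ge3$ it allows $T=1$.

Constants $c$, $C$ and $N_0$ depend only on $K,\bar r,\kappa$ and $\epsilon$. Define
$$\tau^2=\begin{cases}n&\text{for the exhaustive version},\\ (\sqrt N+n)\sqrt{\log N}&\text{for the semidefinite version}.\end{cases}$$

### 4.2 Theoretical properties of the estimator

**Theorem 1.** *Suppose Assumptions 1–3 hold and $N\ge N_0$. There is an event $\mathcal G$, determined by $Z$ alone, with $\mathbb P(\mathcal G)\ge1-C/N$, on which the following hold simultaneously for all $\Gamma$ and $M$.*

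*(i) The algorithm stops after at most $Cn_*\log\big\{C(1+\|S\|)\prod_j\operatorname{cond}(\Gamma_j)\big\}$ updates.*

*(ii) At termination, $\operatorname{cond}(B_j\Gamma_j)\le C$ for every $j$, and $\|\Gamma^{-1}\cdot(\widehat M-M)\|\le C\tau$.*

*(iii) For every penalty $G\ge C\tau^2$ and every $0\le k\le K$,*
$$\#\{i:\lambda_{k,i}^2\ge CG\}\ \le\ \hat r_k\ \le\ r_k .$$
*In particular, $\hat r_k=r_k$ if $\lambda_{k,r_k}^2\ge CG$.*

*(iv) If $\lambda_{k,r_k}\ge C\tau$ for all $0\le k\le K$, then $\|\Gamma^{-1}\cdot(\widetilde M-M)\|\le C\sqrt n$.*

The default penalty satisfies $G\ge C\tau^2$ for large $N$, so it requires no knowledge of $\kappa$, the noise level or the strengths. In the semidefinite version, each update uses matrix decompositions and at most $m\bar r$ semidefinite programs, solved to constant relative accuracy. In real arithmetic, the total cost is thus polynomial in $N$ and in the logarithm in (i). The condition numbers of $\Gamma$ and the size of the strongest factor affect only the running time.

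The main step of the proof is the following fact.

**Proposition 2.** *Under the conditions of Theorem 1, the following hold on $\mathcal G$ for every $L\in\mathcal L(2\bar r)$ and every admissible $V$.*

*(a) If $V\cdot(Z+L)$ is balanced, then $\prod_j\|V_j\|_2^2\le C\|V\cdot(Z+L)\|^2/N$.*

*(b) In all cases, $\|V\cdot(Z+L)\|^2\ge cN\prod_j|\det V_j|^{2/n_j}$.*

The idea behind (a) is as follows. If $V$ inflates some directions, balance forces it to shrink most of the noise attached to them. That noise is spread over a much larger fraction of the directions of the other modes. The shrunken directions can regain their share of the energy only from a comparable fraction of inflated ones. Repeating this argument a bounded number of times exhausts the dimension.

**Remark 4 (An example).** Take $K=2$ and $d_1=d_2=T=p$. Let the noise be a random walk whose Gaussian increments have row and column covariance $0.8I+0.2\,\mathbf 1\mathbf 1^\top$. These increments are the noise in the simulations of HCZ. The noise array then has a rank-one component with energy of order $p^4$.

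Add a signal $f_t\,ab^\top$, with independent standard normal $f_t$ and loadings $a,b$ orthogonal to $\mathbf 1$. Here $\Gamma_0^{-1}$ takes first differences, so the squared strength is of order $\|M\|^2$ with high probability. The estimator returns the ranks $(1,1)$ once $\|M\|^2\ge Cp^{3/2}\log p$. It counts the serially independent factor and ignores the far larger, highly persistent noise component.

**Remark 5 (Sample size comparison).** Suppose the noise is Gaussian and independent over time, with covariance eigenvalues bounded above and below. As in HCZ, let $\sigma_{r_k}^2(A_k)\asymp d_k^{1-\delta_1}$. Suppose also that $T^{-1}\sum_t(\mathcal F_t)_{(k)}(\mathcal F_t)_{(k)}^\top$ has eigenvalues bounded below. Then $\lambda_{k,r_k}^2\gtrsim Td^{1-\delta_1}$ for $k\ge1$.

Under Assumption 3 in Setting B, the default criterion is therefore consistent for $r_1,\dots,r_K$ when
$$T\gg d^{2\delta_1-1}\log^2N,\qquad d^{1-\delta_1}\gg\log N .$$
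The sample size conditions of HCZ already require $T\gtrsim d^{2\delta_1-1}$. Here the strongest factor plays no role, autocovariances may cancel or vanish, and the penalty does not involve $\delta_1$.

### 4.3 Lower bounds

Consider testing $M=0$ against a rank-one $M$ of strength at least $\lambda$. The minimax risk is
$$\mathcal R(\lambda)=\inf_\phi\Big\{\sup_{M=0}\mathbb E\phi+\sup_{M\ \text{rank one},\ \|S\|\ge\lambda}\mathbb E(1-\phi)\Big\}.$$
The suprema range over deterministic $M$, $\Gamma$ and $\Sigma$ satisfying Assumption 1. Any rank estimator yields such a test.

**Theorem 2.**

*(i) If $K=1$, then $\mathcal R(\lambda)=1$ for every $\lambda$.*

*(ii) If $n_*>\sqrt N$, then $\mathcal R(\lambda)=1$ for every $\lambda$.*

*(iii) If $\kappa>1$ and $\lambda^2\le(\kappa-1)n/2$, then $\mathcal R(\lambda)\ge1-e^{-n/16}$.*

*Parts (i) and (ii) hold even for $\kappa=1$.*

Thus the phenomenon has no analogue for vector time series, and the exponent $1/2$ in Setting A is sharp. For $\kappa>1$, the exhaustive version with $G=Cn$ attains the minimax order of strength.

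**Remark 6 (Computational limit).** The term $\sqrt N$ is the known barrier for independent noise; see Zhang and Xia (2018) and, for time series, Han et al. (2024). We recall the low-degree calculation. Let $\Gamma=I$, $\Sigma=I$ and $S=\lambda\bigotimes_ju_j$, with independent $u_j$ uniform on $\{\pm n_j^{-1/2}\}^{n_j}$. Let $S'$ be an independent copy. For every polynomial $f$ of degree at most $\ell$, Theorem 2.6 of Kunisky, Wein and Bandeira (2019) and Khintchine's inequality give
$$\frac{\{\mathbb Ef(S+Z)-\mathbb Ef(Z)\}^2}{\operatorname{Var}f(Z)}\le\sum_{q=1}^{\ell}\frac{\mathbb E\langle S,S'\rangle^q}{q!}\le\exp\Big(\frac{\lambda^2\ell^{m/2}}{\sqrt N}\Big)-1 .$$
Polynomials of logarithmic degree therefore fail when $\lambda^2\ll\sqrt N/\log^{m/2}N$. This is evidence of hardness, not a lower bound against all efficient algorithms.

## 5 Discussions

For matrix and tensor time series, approximate separability of the noise can replace both whiteness and weak correlation as the identifying assumption. Under Assumption 3, the unknown covariances cost at most logarithmic factors in the required strength.

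The result has limits. The series must share their serial dependence up to a bounded factor, so a panel mixing stationary and integrated noise is not covered. Nor is a singular or grossly non-separable contemporaneous covariance, for which lagged moments remain useful. We do not treat growing ranks, or the narrow range of dimensions between Assumption 3 and Theorem 2(ii). The constants and the semidefinite programs are large, and we make no claim about performance in small samples.

## Appendix A. Proofs

Put $\eta=N^{-\epsilon}$. Assumption 3 gives
$$n_k^2\le n_kn\le\eta N\quad(k\in J),\qquad n_*\ge N^{\epsilon/m}. \tag{3}$$
The second bound is clear in Setting A. In Setting B it follows from $T\le n\le\eta N$, which gives $d\ge N^\epsilon$. The first bound implies $\tau^2=o(N/n_*)$ for both versions.

The event $\mathcal G$ and its properties (Z1)–(Z5) are given in Lemma 3. In Sections A.2 and A.3 we work on $\mathcal G$ and take $N$ large.

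### A.1 Proof of Proposition 1

Consider one deflation step in mode $k$. Write $A=(I-P_k)S_{(k)}$ before the step, $A'=(I-uu^\top)A$ after it, and $s=\|A\|_2$. We claim that
$$\sigma_q(A')\le C\{\omega+\sigma_{q+1}(A)\}\qquad(q\ge1), \tag{4}$$
where singular values beyond the dimensions of a matrix are zero.

Put $\delta=\sigma_{q+1}(A)$. Since $\sigma_q(A')\le s$, we may assume that $s$ exceeds a large constant times $\omega+\delta$, and that $q$ does not exceed the dimensions of $A$.

By (1), the noise part of $Y'$ has $[k]$-norm at most $\omega$. So Lemma 1 gives $\|Y'\|_{[k]}\ge\bar r^{-m/2}s-\omega$, and hence
$$\|A\Omega\|_F\ge\tfrac12\bar r^{-m/2}s-\tfrac32\omega .$$
As $A\Omega$ has rank at most $\bar r$, the leading singular value $s'$ of $Y'_{(k)}\Omega$ satisfies $s'-\omega\ge cs$.

Let $v$ be the corresponding right singular vector and $w=\Omega v$. Then $\|w\|\le1$ and $Aw=s'u-e$ with $\|e\|\le\omega$. Thus $\|Aw\|\ge cs$ and $\|A'w\|\le\omega$.

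Let $\Pi$ project onto the leading $q$ right singular vectors of $A$, so that $\|A(I-\Pi)\|_2=\delta$. Then $\|A\Pi w\|\ge cs-\delta\ge cs/2$, which gives $\|\Pi w\|\ge c/2$. Also $\|A'\Pi w\|\le\omega+\delta$. The range of $\Pi$ has dimension $q$, so
$$\sigma_q(A')\le\sigma_q(A'\Pi)+\delta\le\frac{2(\omega+\delta)}c+\delta .$$
This proves (4).

Initially $\sigma_{\bar r+1}(S_{(k)})=0$. Applying (4) with $q=\bar r,\dots,1$ in the successive steps gives $\|(I-P_k)S_{(k)}\|_2\le C\omega$. If the procedure stops early, the same bound follows from $0=\|Y'\|_{[k]}\ge\bar r^{-m/2}s-\omega$. The matrix has rank at most $\bar r$, so the first assertion holds. By Lemma 1,
$$\|P\cdot Y-S\|\le\sum_k\|S\times_k(I-P_k)\|+\|P\cdot W\|\le C\omega.\qquad\square \tag{5}$$

### A.2 Proof of Proposition 2

We prove a regularized form of (a), which also yields (b). For $\delta\in[0,1]$ put
$$F_\delta(V)=\|V\cdot(Z+L)\|^2+\delta\prod_{j=0}^K\|V_j\|_F^2 .$$
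Write $F=F_\delta(V)$. Suppose that, for every $k\in J$ and every orthogonal projection $P$ on $\mathbb R^{n_k}$,
$$\frac{\operatorname{rank}P}{2n_k}F\le F_\delta(V_0,\dots,PV_k,\dots,V_K)\le\frac{2\operatorname{rank}P}{n_k}F. \tag{6}$$
We show that
$$\prod_j\|V_j\|_2^2\le CF/N, \tag{7}$$
with $C$ independent of $\delta$. Part (a) is the case $\delta=0$.

Replacing $V_j$ by $(V_j^\top V_j)^{1/2}$ changes neither (6) nor (7). Properties (Z1)–(Z4) do not depend on the choice of orthonormal bases. We may therefore take $V_j$ diagonal, with squared entries $b_j(1),\dots,b_j(n_j)>0$. For a multi-index $a=(a_0,\dots,a_K)$, define
$$w(a)=(Z+L)_a^2+\delta,\qquad \mu(a)=w(a)\prod_jb_j(a_j).$$
We regard $w$ and $\mu$ as measures. The total mass of $\mu$ is $F$. By (6), restricting one coordinate $k\in J$ to a fraction $x$ of its values leaves $\mu$-mass between $xF/2$ and $2xF$.

**Step 1: two bounds that do not involve $L$.** Let $\mathcal I=\prod_jI_j$ be a box of indices, with coordinate projections $P=(P_j)$. Since $P\cdot L\in\mathcal L(2\bar r)$, Lemma 1 and (Z4) give
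$$w(\mathcal I)\ge\|P\cdot Z\|^2-Cn. \tag{8}$$

For an upper bound, choose $k_*\in J$ with $n_{k_*}=n_*$. Let $Q$ project onto the column space of $(PV\cdot L)_{(k_*)}$. Then $\operatorname{rank}Q\le2\bar r$ and $QP_{k_*}=Q$. Split $PV\cdot(Z+L)$ along $Q$ and $I-Q$ in mode $k_*$. The first part has squared norm at most $4\bar rF/n_*$, by (6). The second part does not contain $L$, and has norm at most $\|PV\cdot Z\|$. Using (Z1) and $\delta\le1\le\kappa$, we get for every $k\in J$
$$\mu(\mathcal I)\le\frac{4\bar rF}{n_*}+3\kappa N\,\frac{|I_k|}{n_k}\prod_j\max_{I_j}b_j . \tag{9}$$

**Step 2: normalization.** Fix a constant $0<\alpha\le1/(4m)$, to be chosen in Step 4. Statements (6) and (7) are invariant under rescaling $V_j$ for $j\in J$. Rescale so that the $\lceil\alpha n_j\rceil$-th largest value of $b_j$ is one. For $t\ge1$ let
$$x(t)=\max_{j\in J}\frac{|\{b_j>t\}|}{n_j}.$$
Then $x(t)\le x(1)<\alpha$.

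Each set $\{b_j\ge1\}$ has at least $\alpha n_j$ elements. Applying (8) and (Z3) to their product gives $F\ge N(\alpha^m-C\sqrt\eta)-Cn$. Applying (9) to the product of the sets $\{b_j\le1\}$, and (6) to its complement, gives $F\le2m\alpha F+4\bar rF/n_*+3\kappa N$. By (3),
$$\tfrac12\alpha^mN\le F\le12\kappa N. \tag{10}$$

Put $C_1=24\kappa\alpha^{-m}$, so that $C_1\ge192\kappa$. Given $t\ge1$, let $t'=C_1t^m$ and $t''=C_1(t')^m$.

**Step 3: few weights are small.** For $j\in J$ let $D_j=\{b_j<1/t'\}$ and $y_j=|D_j|/n_j$. The set $\{a_j\in D_j\}$ has $\mu$-mass at least $y_jF/2$. The part of it where some other weight exceeds $t$ has mass at most $2mx(t)F$. The rest is a box, to which we apply (9) with $k=j$. Hence
$$\frac{y_jF}2\le2mx(t)F+\frac{4\bar rF}{n_*}+\frac{3\kappa Ny_j}{C_1}.$$
By (10), the last term is at most $y_jF/4$. Therefore
$$y:=\max_{j\in J}y_j\le8mx(t)+\frac{16\bar r}{n_*}\le9m\alpha. \tag{11}$$

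**Step 4: far fewer weights are very large.** Fix $k\in J$. Let $I_k=\{b_k>t''\}$ and $x=|I_k|/n_k$, and suppose $x>0$. Form the box $\mathcal I$ with $I_j=D_j^c$ for the other $j\in J$, and with no restriction outside $J$. On this box $\prod_jb_j\ge C_1$. By (6) and (10),
$$w(\mathcal I)\le\frac{\mu(\mathcal I)}{C_1}\le\frac{24\kappa xN}{C_1}\le\frac{xN}8 .$$

On the other hand, (Z1) shows that the slices of $Z$ indexed by $I_k$ have energy at least $xN/2$. By (Z2), removing the indices in one $D_j$ costs at most $CN(xy+\eta x+\eta y)$. Also $n\le\eta N/n_k\le\eta xN$. So (8) gives
$$w(\mathcal I)\ge N\Big\{\frac x2-C_0(xy+\eta x+\eta y)\Big\},$$
where $C_0$ does not depend on $\alpha$.

Choose $\alpha$ so that also $9m\alpha C_0\le1/8$, and take $N$ so large that $C_0\eta\le1/8$. The two bounds on $w(\mathcal I)$ then imply $x\le8C_0\eta y$. Together with (11), this gives
$$x(t'')\le C_2\eta\,\{x(t)+1/n_*\}. \tag{12}$$

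**Step 5: iteration.** Start from $t_0=1$, let $t_{i+1}=t_i''$, and put $\ell=\lceil1/\epsilon\rceil$. Then $t_\ell$ is a constant. By (12) and $n_*\le\sqrt N$,
$$x(t_\ell)\le(C_2\eta)^\ell+\frac{2C_2\eta}{n_*}<\frac1{n_*}.$$
A nonzero value of $x(\cdot)$ is at least $1/n_*$. Hence $x(t_\ell)=0$, and every weight is at most $t_\ell$. With the lower bound in (10), this proves (7).

**Proof of (b).** Let $0<\delta\le1$, and minimize $F_\delta$ over admissible tuples with $|\det V_j|=1$. A minimizer exists, because $\|V_j\|_F^2\ge n_j$ on this closed set and the regularizing term is therefore coercive.

Replacing $V_k$ by $UV_k$ gives the value $\operatorname{tr}(UHU^\top)$ for some $H\succ0$. Its minimum over $|\det U|=1$ is $n_k(\det H)^{1/n_k}$, which is smaller than $\operatorname{tr}H$ unless $H$ is a multiple of $I$. So the minimizer satisfies (6).

Since $\|V_j\|_2\ge1$, (7) shows that the minimum is at least $N/C$. Thus $F_\delta(V)\ge N/C$ for every admissible $V$ with $|\det V_j|=1$. Let $\delta\downarrow0$ and rescale. $\square$

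### A.3 Proof of Theorem 1

Write $V=B\Gamma$. At all times $\det B_j=1$, $L\in\mathcal L(\bar r)$, and
$$R=V\cdot(Z+L'),\qquad L'=\Gamma^{-1}\cdot(M-L)\in\mathcal L(2\bar r).$$
Proposition 2 is uniform in $V$ and $L'$, so it applies to every iterate.

**(i)** By Proposition 2(b), for every admissible $B$ with unit determinants,
$$\|R\|^2\ge cN\prod_j\sigma_{\min}^2(\Gamma_j).$$
In particular $R\ne0$. Each $H_k(R)$ with $k\in J$ is invertible, since otherwise changing $B_k$ could make $\|R\|$ arbitrarily small.

A balancing update multiplies $\|R\|^2$ by $(\det H)^{1/n_k}$. The eigenvalues $h_i$ of $H$ sum to $n_k$, and one lies outside $[1/2,2]$. Hence
$$\log\det H=\sum_i(\log h_i-h_i+1)\le-1/6 .$$
So an update of either kind multiplies $\|R\|^2$ by at most $1-1/(100n_*)$. By (Z1), the initial value is at most $(\|S\|+\sqrt{2\kappa N})^2\prod_j\|\Gamma_j\|_2^2$. Comparing it with the lower bound proves (i).

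**(ii)** At termination $R$ is balanced, so Proposition 2(a) gives
$$\prod_j\|V_j\|_2\le C\hat\sigma. \tag{13}$$
Write $Y=S^*+W$, with $S^*=V\cdot S=B\cdot M$ and $W=V\cdot Z$. By (1), (Z4) and (Z5), we have $\|W\|_{\rm inj}\le C\hat\sigma\sqrt n$ and $\max_k\|W\|_{[k]}\le C\hat\sigma\tau$. Proposition 1 yields
$$\|\mathcal D(Y)-S^*\|\le C\hat\sigma\tau. \tag{14}$$

It remains to show that $V$ shrinks no direction by much. Let $\Delta=B\cdot(M-L)$, so that $R=W+\Delta$. Both $\Delta$ and $S^*-\mathcal D(Y)$ lie in $\mathcal L(2\bar r)$. By Lemma 1 and (14),
$$\|R\|^2\ge\|W\|^2+\tfrac12\|\Delta\|^2-C\hat\sigma^2\tau^2,\qquad \|Y-\mathcal D(Y)\|^2\le\|W\|^2+C\hat\sigma^2\tau^2 .$$
The refit was rejected, so $\|R\|^2-\|Y-\mathcal D(Y)\|^2<\hat\sigma^2N/(100n_*)$. Consequently
$$\|\Delta\|^2\le\hat\sigma^2\Big(\frac N{50n_*}+C\tau^2\Big)\le\frac{\hat\sigma^2N}{16n_*}.$$

For $k\in J$ and a unit vector $u$, balance and (Z1) now give
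$$\Big(\frac1{\sqrt2}-\frac14\Big)\hat\sigma\sqrt{\frac N{n_k}}\le\|u^\top W_{(k)}\|\le\|V_k^\top u\|\sqrt{\frac{2\kappa N}{n_k}}\prod_{j\ne k}\|V_j\|_2 .$$
Thus $\sigma_{\min}(V_k)\prod_{j\ne k}\|V_j\|_2\ge c\hat\sigma$. Combining this with (13), we obtain
$$\operatorname{cond}(V_k)\le C\ \text{ for all }k,\qquad \prod_j\sigma_{\min}(V_j)\ge c\hat\sigma. \tag{15}$$
Since $\Gamma^{-1}\cdot(\widehat M-M)=V^{-1}\cdot(\mathcal D(Y)-S^*)$, part (ii) follows from (14) and (15).

**(iii)** By (15), $\sigma_i(S^*_{(k)})\ge c\hat\sigma\lambda_{k,i}$, and this singular value vanishes for $i>r_k$. By (14) and Weyl's inequality, $\sigma_i(\mathcal D(Y)_{(k)})/\hat\sigma$ is at least $c\lambda_{k,i}-C\tau$ for all $i$, and at most $C\tau$ for $i>r_k$. Comparing these bounds with $\sqrt G$ proves (iii).

**(iv)** Fix $k$, and write $A=S^*_{(k)}$ and $\Pi=\bigotimes_{j\ne k}P_j$. Lemma 1 gives $\|W_{(k)}\Pi\|_2\le C\|W\|_{\rm inj}$. Since $A\Pi$ has rank at most $\bar r$,
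$$\|(I-Q_k)A\Pi\|_2\le\sigma_{\bar r+1}(Y_{(k)}\Pi)+\|W_{(k)}\Pi\|_2\le2\|W_{(k)}\Pi\|_2\le C\hat\sigma\sqrt n .$$

By Proposition 1, (15) and the strength condition, $\|A(I-\Pi)\|_2\le C\hat\sigma\tau\le\sigma_{r_k}(A)/2$. For any vector $v$, projecting $v$ onto the column space of $A$ shows that $\|v^\top A(I-\Pi)\|\le\|v^\top A\|/2$. Hence $\|v^\top A\|\le2\|v^\top A\Pi\|$.

It follows that $\|(I-Q_k)A\|_2\le C\hat\sigma\sqrt n$. As in (5), $\|Q\cdot Y-S^*\|\le C\hat\sigma\sqrt n$. Applying $V^{-1}$ and using (15) completes the proof. $\square$

### A.4 Proof of Theorem 2

Let $Z$ have independent standard normal entries. We use one observation three times. Suppose a mixture of null laws is within total variation $\delta_1$ of a mixture of rank-one laws, and that the second prior puts mass at most $\delta_2$ on strengths below $\lambda$. Then $\mathcal R(\lambda)\ge1-\delta_1-\delta_2$. A constant test shows that $\mathcal R(\lambda)\le1$.

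**(i)** Let $\mathcal X_t=af_t+Z_t$, with $a\in\mathbb R^{d_1}$ and independent standard normal $f_t$. This mixture equals the null law with $\Gamma_0=I$ and $\Gamma_1=(I+aa^\top)^{1/2}$. The strength is $\|a\|\|f\|$, so $\delta_2\to0$ as $\|a\|\to\infty$.

**(ii)** Choose $k\in J$ with $n_k>N/n_k$. Let $S$ be a rank-one tensor of norm $\lambda$ whose unfolding $S_{(k)}$ is zero except for its last row $s^\top$. Under both hypotheses take $\Gamma_j=I$ for $j\ne k$, and
$$\Gamma_k=\begin{pmatrix}I&0\\ \beta^\top&1\end{pmatrix},\qquad \beta\sim\mathcal N(0,a^2I_{n_k-1}),$$
with $\beta$ independent of $Z$. Then $\Gamma\cdot S=S$, so the strength is $\lambda$ for every $\beta$.

Under both mixtures, the first $n_k-1$ rows of $X_{(k)}$ form a standard Gaussian matrix $Z_1$. Given $Z_1$, the last row is normal with covariance $I+a^2Z_1^\top Z_1$, and with mean $0$ or $s$. Since $n_k-1\ge N/n_k$, the matrix $Z_1^\top Z_1$ is almost surely invertible. The conditional total variation distance therefore tends to zero as $a\to\infty$. By dominated convergence, $\delta_1\to0$.

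**(iii)** Let $S$ be the tensor product of $\sqrt{\kappa-1}\,g$ in the longest mode, where $g\sim\mathcal N(0,I_n)$, and fixed unit vectors in the other modes. Then $S+Z$ is a centred Gaussian tensor with covariance between $I$ and $\kappa I$, which is a null law. Moreover $\delta_2\le\mathbb P(\|g\|^2<n/2)\le e^{-n/16}$. $\square$

## Appendix B. Technical lemmas

**Lemma 1.** *Let $W$ be any tensor, $L\in\mathcal L(r)$, and $P$ a tuple of orthogonal projections of rank at most $r$. Then*
$$\|P\cdot W\|\le r^{m/2}\|W\|_{\rm inj},\qquad \|L\|\le r^{m/2}\|L\|_{\rm inj},\qquad |\langle W,L\rangle|\le r^{m/2}\|W\|_{\rm inj}\|L\|,$$
*and $\|W+L\|^2\ge\|W\|^2+\frac12\|L\|^2-2r^m\|W\|_{\rm inj}^2$.*

*Proof.* In bases adapted to $P$, the tensor $P\cdot W$ has at most $r^m$ nonzero entries, each bounded by $\|W\|_{\rm inj}$. This gives the first bound. The next two follow by letting $P$ project onto the mode spaces of $L$. The last follows from $2ab\le2a^2+b^2/2$. $\square$

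**Lemma 2.** *Both versions of $\|\cdot\|_{[k]}$ satisfy (1).*

*Proof.* This is immediate for the exhaustive version. For the other, view $Y$ as a $p_0\times p_1p_2$ matrix, so that $\|Y\|_{[k]}^2=\max_\rho\operatorname{tr}(Y\rho Y^\top)$. The matrices $\rho=vv^\top\otimes ww^\top$ with unit $v,w$ are feasible, which gives the first inequality.

For the second, we may assume $\|B_j\|_2\le1$. Let $D_0,D_1,D_2$ be the resulting contractions on the three groups, and put $D=D_1\otimes D_2$. Then
$$\operatorname{tr}(D_0YD^\top\rho DY^\top D_0^\top)\le\operatorname{tr}(Y\rho'Y^\top),\qquad \rho'=D^\top\rho D .$$
The matrix $\rho'$ is feasible, because $\rho'\succeq0$, $\operatorname{tr}\rho'\le1$ and $(\rho')^{\rm pt}=D^\top\rho^{\rm pt}D\succeq0$. $\square$

**Lemma 3.** *Under Assumptions 1 and 3, for $N\ge N_0$, the following hold on an event $\mathcal G$ of probability at least $1-C/N$.*

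**(Z1)** *For $k\in J$ and all unit $u$, $\;N/(2n_k)\le\|u^\top Z_{(k)}\|^2\le2\kappa N/n_k$.*

**(Z2)** *For distinct $j,k\in J$ and all orthogonal projections $P,Q$ of ranks $xn_k$ and $yn_j$,*
$$\|Z\times_kP\times_jQ\|^2\le CN(xy+\eta x+\eta y).$$

**(Z3)** *For all tuples $P$ of orthogonal projections with $P_j=I$ outside $J$,*
$$\|P\cdot Z\|^2\ge\prod_j\operatorname{rank}P_j-C\sqrt\eta\,N.$$

**(Z4)** $\|Z\|_{\rm inj}\le C\sqrt n$.

**(Z5)** *In the semidefinite version, $\max_k\|Z\|_{[k]}^2\le C(\sqrt N+n)\sqrt{\log N}$.*

*Proof.* Write $z=\operatorname{vec}Z$. We use three standard facts (Vershynin, 2018).

- The unit ball of a $D$-dimensional normed space has a $1/(2m)$-net of size at most $(1+4m)^D$. For a multilinear map with at most $m$ arguments, the supremum of its norm over the unit balls is at most twice its maximum over such nets.
- For a fixed matrix $H$, Gaussian concentration gives $\|Hz\|\le\sqrt\kappa\,(\|H\|_F+\sqrt{2t}\,\|H\|_2)$ with probability at least $1-e^{-t}$.
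- The Hanson–Wright inequality gives $|z^\top Hz-\mathbb Ez^\top Hz|\le C\kappa(\sqrt t\,\|H\|_F+t\|H\|_2)$ with probability at least $1-2e^{-t}$.

Since $n\ge N^{1/m}$, a failure probability $Ce^{-n}$ is at most $C/N$.

*(Z1).* Apply Hanson–Wright with $t=Cn$ to $H=uv^\top\otimes I$, over nets for $u$ and $v$. By (3),
$$\|Z_{(k)}Z_{(k)}^\top-\mathbb EZ_{(k)}Z_{(k)}^\top\|_2\le C\big(\sqrt{nN/n_k}+n\big)\le C\sqrt\eta\,N/n_k .$$
The expectation has eigenvalues between $N/n_k$ and $\kappa N/n_k$.

*(Z2).* Fix the ranks $s=xn_k\ge1$ and $s'=yn_j\ge1$. Consider the bilinear map $(U,U')\mapsto Z\times_kU^\top\times_jU'^\top$ on the spectral unit balls of $\mathbb R^{n_k\times s}$ and $\mathbb R^{n_j\times s'}$. For fixed $U,U'$ it equals $Hz$, with $\|H\|_F^2\le xyN$ and $\|H\|_2\le1$. Gaussian concentration over the nets bounds the squared supremum by $C\{xyN+(s+s')n\}$, outside probability $e^{-(s+s')n}$. Sum over $s$ and $s'$, and note that $(s+s')n\le\eta N(x+y)$ by (3).

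*(Z3).* The map $(U_j)_{j\in J}\mapsto\langle Z,U\cdot Z\rangle-\mathbb E\langle Z,U\cdot Z\rangle$ is multilinear on the spectral unit balls, with $U_j=I$ outside $J$. These balls have total dimension $\sum_{j\in J}n_j^2\le m\eta N$. Hanson–Wright with $t=C\eta N\ge n$ and $\|H\|_F\le\sqrt N$ bounds the supremum by $C\sqrt\eta\,N$. For projections, $\mathbb E\|P\cdot Z\|^2\ge\prod_j\operatorname{rank}P_j$ because $\Sigma\succeq I$.

*(Z4).* Apply Gaussian concentration with $t=Cn$ to $\langle Z,u_0\otimes\cdots\otimes u_K\rangle$ over the nets.

*(Z5).* Fix $k$. Let $z_a\in\mathbb R^{p_1}\otimes\mathbb R^{p_2}$, $a\le p_0$, be the slices of $Z$, and put $H=\sum_az_az_a^\top$. Partial transposition preserves traces and inner products. So for every feasible $\rho$,
$$\langle\rho,H\rangle=\langle\rho,\mathbb EH\rangle+\langle\rho^{\rm pt},(H-\mathbb EH)^{\rm pt}\rangle\le\kappa p_0+\|(H-\mathbb EH)^{\rm pt}\|_2 .$$

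Let $Z'$ be an independent copy of $Z$. Then $g=(z+z')/\sqrt2$ and $g'=(z-z')/\sqrt2$ are again independent copies of $z$, and
$$z_az_a^\top-z_a'z_a'^\top=g_ag_a'^\top+g_a'g_a^\top .$$
Put $q=\lceil\log N\rceil$. By Jensen's inequality, the $L^q$ norm of $\|(H-\mathbb EH)^{\rm pt}\|_2$ is at most twice that of $\|\Xi\|_2$, where
$$\Xi_{(b,c),(b',c')}=\sum_ag_{abc'}\,g'_{ab'c}.$$
Add independent centred Gaussian vectors with covariance $\kappa I-\Sigma$ to $g$ and $g'$, and apply Jensen's inequality again. At the cost of a factor $\kappa$, we may then assume that $g$ and $g'$ are standard.

Given $g'$, the matrix $\Xi$ is a Gaussian series. Let $g'_{(1)}$ and $g'_{(2)}$ be the unfoldings of $g'$ along groups 1 and 2. Direct calculation gives
$$\mathbb E_g\,\Xi\Xi^\top=p_2\,I\otimes g'_{(2)}g'^\top_{(2)},\qquad \mathbb E_g\,\Xi^\top\Xi=p_1\,g'_{(1)}g'^\top_{(1)}\otimes I .$$
Let $v=\max_{i=1,2}p_i\|g'_{(i)}\|_2^2$ be the larger of their norms. The tail bound for rectangular Gaussian series (Tropp, 2012, Theorem 1.5) states that
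$$\mathbb P_g(\|\Xi\|_2\ge t)\le2p_1p_2\,e^{-t^2/(2v)}.$$
The conditional $L^q$ norm of $\|\Xi\|_2$ is therefore at most $C\sqrt{qv}$.

The $L^q$ norm of $\|g'_{(i)}\|_2$ is at most $\sqrt{p_i}+\sqrt{N/p_i}+C\sqrt q$. Since $p_i\le\max(\sqrt N,n)$, the $L^q$ norm of $\sqrt v$ is at most $C(\sqrt N+n)$. Markov's inequality now gives
$$\|(H-\mathbb EH)^{\rm pt}\|_2\le C(\sqrt N+n)\sqrt{\log N}$$
outside probability $e^{-q}\le1/N$. As $p_0\le\max(\sqrt N,n)$, a union bound over $k$ proves (Z5). $\square$
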